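# COMMUNITY DETECTION IN SPARSE NETWORKS WITHOUT REGULARIZATION, BY DELETING THE DIAGONAL OF A SPECTRAL FILTER

Claude

*Autonomous unpublished manuscript*

*Abstract:* The SLIM method of Jing, Li, Ying and Yu evaluates a function of the random walk matrix of a network, and then sets the diagonal to zero. Their theory leaves out the second operation. We ask whether, for a suitable function, it can do the whole job of regularization, and we show that it can. We apply a ramp function to the unregularized normalized adjacency matrix, delete the diagonal, and cluster the leading eigenvectors. Under the stochastic block model, this method is consistent however slowly the expected degree diverges. With equal expected degrees, it works down to the Kesten–Stigum threshold with no parameter to tune. We find its exact limiting overlap and, for two symmetric communities, its exact error rate. These results persist when many small groups of nodes are rewired arbitrarily, whereas two small cliques can defeat regularized spectral clustering for every value of its parameter.

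*Key words and phrases:* Diagonal deletion, Eigenvector localization, Kesten–Stigum threshold, Sparse network, Stochastic block model.

## 1. Introduction

Normalized spectral clustering is well understood when the expected degree $d$ of a network on $n$ nodes is at least of order $\log n$ (Rohe, Chatterjee and Yu (2011); Deng, Ling and Strohmer (2021)). When $d=o(\log n)$, small components and dangling trees produce localized eigenvectors that displace the informative ones (Zhang and Rohe (2018)).

The usual remedies modify the network first. Amini et al. (2013) added a constant $\tau/n$ to the adjacency matrix, and Chin, Rao and Vu (2015) removed nodes of high degree. Le, Levina and Vershynin (2017) proved that both remedies work once the signal-to-noise ratio exceeds a large constant. Non-backtracking matrices (Bordenave, Lelarge and Massoulié (2018)) and the Bethe Hessian (Dong and McKenzie (2026)) reach the sharp Kesten–Stigum threshold.

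Jing et al. (2022) proposed the symmetrized Laplacian inverse matrix (SLIM), a symmetrized resolvent of the random walk. Their sparse consistency theorem also needs regularization, with $\tau$ of order $d$. However, their algorithm has a further step, omitted from the analysis, in which the diagonal is set to zero. From simulations, they suggested that this step may explain why the method is insensitive to $\tau$.

In this paper, we keep that step and let the function vary. *Is there a function of the unregularized random walk for which deleting the diagonal removes all of the localized eigenvectors from the top of the spectrum?* We prove that a ramp function has this property, with three consequences.

- The misclassification rate is $O(1/(\lambda_K^2d))$, where $\lambda_K$ is the weakest population eigenvalue. No relation such as $d\gtrsim\log n$ is needed.
- With equal expected degrees, the leading eigenvectors are informative as soon as $\lambda_K^2d$ stays above one. Their overlap with the truth is the same as in a dense network.
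- Both statements survive the insertion of many cliques, or other small subgraphs, of size up to $\exp(d^{1/8})$.

Two earlier ideas are close to ours. Zhang (2016) learned a diagonal penalty iteratively from localized eigenvectors, and supported it with perturbative arguments and experiments. Mohanty, Raghavendra and Wu (2024) first truncated degrees, and then repeatedly removed nodes sampled according to the diagonal of a spectral projector. Here, a single subtraction suffices and no node is removed. Diagonal deletion is also standard for Gram matrices, where it corrects a bias (Florescu and Perkins (2016); Abbe, Fan and Wang (2022)). To our knowledge, it has not previously been shown to replace regularization of the normalized Laplacian.

Section 2 describes the method, and Section 3 states the results. Section 4 compares them with those for other methods, and Section 5 concludes. All proofs are in the Supplementary Material that follows.

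## 2. Methodology

### 2.1. Motivation

Let $A$ be the adjacency matrix and $\hat D=\mathrm{diag}(\hat d_i)$ the matrix of degrees. Put $\hat N=\hat D^{-1/2}A\hat D^{-1/2}$, with zero rows for isolated nodes, so that $\|\hat N\|\le1$. For a function $f$ on $[-1,1]$, called a filter, define
$$\hat M=f(\hat N)-\Delta,\qquad \Delta=\mathrm{diag}\,f(\hat N).$$
For $f(x)=1/(1-\alpha x)$, the matrix $f(\hat N)$ is the entrywise geometric mean of $(I-\alpha\hat D^{-1}A)^{-1}$ and its transpose. The SLIM is their arithmetic mean.

#### 2.1.1. The shape of the filter

Consider an isolated edge. For a nondecreasing filter, it gives $f(\hat N)$ the largest possible eigenvalue $f(1)$, so filtering alone does not help. After the deletion, this eigenvalue drops to $\{f(1)-f(-1)\}/2$.

At the population level, a community direction with eigenvalue $\lambda$ has value about $f(\lambda)-f(0)$. For the resolvent, the two values are $\alpha/(1-\alpha^2)$ and $\alpha\lambda/(1-\alpha\lambda)$. The first is larger for every $\alpha\in(0,1)$ if $\lambda<4/5$. This suggests a filter that has already reached its maximum at $\lambda$. From now on, we take
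$$f(x)=\min\Big\{1,\frac{(x-a)_+}{\epsilon a}\Big\},\tag{2.1}$$
which rises from zero at $a$ to one at $(1+\epsilon)a$.

#### 2.1.2. The deletion as a penalty

For a unit vector $v$,
$$v^T(I-\hat M)v=v^T\{I-f(\hat N)\}v+\sum_i\Delta_{ii}v_i^2,\tag{2.2}$$
and both terms are nonnegative. The first vanishes for every eigenvector of $\hat N$ above the ramp, informative or not. The second breaks this tie.

We show that a large eigenvalue created by a tree-like part of the network must put weight on nodes where $\Delta_{ii}$ is not too small. This holds whatever the size and the degrees of that part. The informative directions pay a much smaller penalty.

### 2.2. Algorithm

1. Compute $f(\hat N)$, with $f$ as in (2.1).
2. Set its diagonal to zero to obtain $\hat M$.
3. Let $\hat X$ contain orthonormal eigenvectors for the $K$ largest eigenvalues of $\hat M$.
4. Apply $k$-means, with $K$ clusters, to the rows of $\hat X$.

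### 2.3. Choice of tuning parameters

The ramp should lie between the bulk of the spectrum and the informative eigenvalues. When the expected degrees are equal, we use
$$\epsilon=1/\log\tilde d,\qquad a=(2+2\epsilon)/\sqrt{\tilde d},\tag{2.3}$$
where $\tilde d$ is the observed average degree. Theorem 1 gives a range of valid choices for general block models.

## 3. Main Results

### 3.1. Model assumptions and notation

Let $\Theta$ be an $n\times K$ membership matrix and $P=\Theta B\Theta^T$. The block model $A^0$ is symmetric with zero diagonal, and has independent entries $A^0_{ij}\sim\mathrm{Bernoulli}(P_{ij})$ for $i<j$. Put $d_i=\sum_jP_{ij}$, $D=\mathrm{diag}(d_i)$, and $d=\min_id_i$.

**Condition 1.** *The constants $K$ and $C_0$ are fixed. The matrix $B$ is positive definite, each community has at least $n/C_0$ nodes, and $\max_{ij}P_{ij}\le C_0d/n$. Moreover, $d\to\infty$ and $d\le\sqrt n$.*

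We allow the observed network to differ locally from $A^0$. The case $A=A^0$ is included.

**Condition 2.** *There are disjoint nonrandom sets of nodes, called patches, each of size at most $\exp(d^{1/8})$ and of total size at most $n\exp(-d^{3/4})$. The simple graph $A$ agrees with $A^0$, except on pairs inside a common patch. On these pairs it is arbitrary, and may depend on $A^0$.*

The matrix $N=D^{-1/2}PD^{-1/2}$ has nonzero eigenvalues $1=\lambda_1\ge\dots\ge\lambda_K>0$. Its orthonormal eigenvectors $Y=(y_1,\dots,y_K)$ span the column space of $\Theta$. Write $\Pi=YY^T$ and $\hat\Pi=\hat X\hat X^T$.

Let $L(\hat\Theta,\Theta)$ be the proportion of misclassified nodes, minimized over relabelings. "With high probability" means with probability tending to one. Positive constants $c,C$ depend only on $K$ and $C_0$, unless indicated otherwise.

### 3.2. Main results

#### 3.2.1. Consistency without regularization

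**Theorem 1.** *Assume Conditions 1 and 2. Take $\epsilon=1$ and $3/\sqrt d\le a\le\lambda_K/5$. Then, with high probability,*
$$\|\hat\Pi-\Pi\|\le\frac{C}{\lambda_K\sqrt d},\qquad L(\hat\Theta,\Theta)\le\frac{C}{\lambda_K^2d}.$$

**Remark 1.** For a fixed eigengap, Theorem 1 of Jing et al. (2022) gives the rate $(\log d)/d$ for the regularized SLIM. Theorem 1 gives the rate $1/d$ with no regularization.

#### 3.2.2. The Kesten–Stigum threshold

**Theorem 2.** *Assume Conditions 1 and 2, with $d_i=d$ for all $i$. Put $\theta_k=\lambda_k\sqrt d$, and suppose that $\liminf\theta_K>1$. With the choice (2.3),*
$$Y^T\hat\Pi Y-\mathrm{diag}(1-\theta_1^{-2},\dots,1-\theta_K^{-2})\to0\quad\text{in probability}.$$

**Corollary 1.** *In Theorem 2, let there be two communities of equal size, with edge probabilities $c_{\rm in}/n$ within and $c_{\rm out}/n$ between them. Suppose that*
$$\theta_2^2=\frac{(c_{\rm in}-c_{\rm out})^2}{2(c_{\rm in}+c_{\rm out})}\to\theta^2\in(1,\infty).$$
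*Classify the nodes by the signs of a unit vector in the range of $\hat\Pi$ that is orthogonal to $\mathbf 1$. Then $L(\hat\Theta,\Theta)\to\Phi(-\sqrt{\theta^2-1})$ in probability, where $\Phi$ is the standard normal distribution function.*

**Remark 2.** The threshold in Corollary 1 is optimal, because no estimator beats random guessing when $\theta<1$ (Deshpande, Abbe and Montanari (2017)). The limits are those known for spiked Wigner matrices (Benaych-Georges and Nadakuditi (2011)), and derived for networks of large degree by Nadakuditi and Newman (2012).

**Remark 3.** The sequence $d\to\infty$ is arbitrary, so a subsequence argument extends the results to large constant degrees. For every $\delta>0$, there is a $d_0$ such that the bounds in Theorem 1 hold with probability at least $1-\delta$ whenever $d\ge d_0$ and $n\ge d^2$. The same is true of Theorem 2, with error at most $\delta$, if $\theta_K\ge1+\delta$. For constant $d$, the number of patches may be linear in $n$.

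## 4. Comparison with Other Methods

Planted cliques are known from experiments to mislead spectral methods (Javanmard, Montanari and Ricci-Tersenghi (2016); Zhang (2016)). The next result shows that no amount of regularization repairs normalized spectral clustering on some networks covered by Corollary 1. Let
$$\hat D_\tau=\hat D+\tau I,\qquad\hat N_\tau=\hat D_\tau^{-1/2}(A+\tau\mathbf 1\mathbf 1^T/n)\hat D_\tau^{-1/2}.$$

**Proposition 1.** *In the model of Corollary 1, let $d\le\log n$, and turn two fixed disjoint sets of $\lceil d\rceil$ nodes into cliques. Then Condition 2 holds for large $n$. If $\hat\Pi_\tau$ projects onto the two leading eigenvectors of $\hat N_\tau$, then $\sup_{\tau\ge0}\|\hat\Pi_\tau y_2\|\to0$ in probability.*

On the same networks, $\|\hat\Pi y_2\|^2\to1-\theta^{-2}>0$.

Other algorithms are stronger in other respects. Non-backtracking and Bethe Hessian methods reach the threshold at each fixed degree. The multistage method of Mohanty, Raghavendra and Wu (2024) does so under corruptions at adversarial locations; see also Hopkins et al. (2026). For strong signals, spectral clustering after degree trimming has an exponentially small error rate (Zhang (2024)).

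## 5. Conclusion and Discussion

With a filter that is flat above the noise level, deleting the diagonal replaces regularization. It suppresses small components, dangling trees, and planted cliques through the single mechanism (2.2), and it loses nothing at the Kesten–Stigum threshold.

Our theorems concern the filter (2.1), and do not assert that the original SLIM is consistent at $\tau=0$. They are asymptotic in $d$, and we have not run simulations. The eigengap that we establish for $\hat M$ is only of order $\exp(-d^{1/7})$, and none of the exponents has been optimized. The true size of this gap, and whether the method attains the minimax error exponent, remain open.

## Supplementary Material

We write $\lambda_j(\cdot)$ for the $j$th largest eigenvalue, and $I_V$ for the coordinate projection onto a set $V$. Throughout, $d$ is sufficiently large, and
$$\eta=d^{-1/10},\quad\beta=e^{-d^{3/4}},\quad m=\lfloor e^{d^{1/8}}\rfloor,\quad\ell=\lceil50\log^2d\rceil,\quad R=\lceil d^{2/3}\rceil,\quad\gamma=e^{-d^{1/7}},\quad\xi=e^{-d^{0.16}}.$$
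Each row of $Y$ has squared norm at most $C_0/n$, and $0\preceq N\preceq YY^T$.

### S1. Closed walks in tree-like graphs

The first lemma holds for all integers $m,h\ge1$ and $\ell\ge2$. Its bound does not depend on the size, degrees, or weights of the graph. The proof begins with the layer-shifting device of Baker (1994).

**Lemma 1.** *Let $F$ be a symmetric matrix with nonnegative entries. Suppose its indices are partitioned into bags of size at most $m$, and that the graph joining distinct bags linked by a nonzero entry is a forest. Then*
$$\|F\|\le(1-1/\ell)^{-2}\Big\{2m\ell^2\max_i(F^{2h})_{ii}\Big\}^{1/(2h)}.$$

*Proof.* Assume $F\ne0$, and root each tree of bags. For $0\le s<\ell$, form $F^{(s)}$ by cutting every bag of depth $s$ modulo $\ell$ from its parent. The average of these matrices is entrywise at least $(1-1/\ell)F$. Hence, we can fix $s$ with $\|F^{(s)}\|\ge(1-1/\ell)\|F\|$.

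Each remaining piece has at most $\ell$ levels. Number the nodes in each bag from $1$ to at most $m$. Give a node the rank $mj+r$, where $j\ge0$ is the depth of its bag in its piece, and $r$ is its number. Let $F_t$ be the restriction of $F^{(s)}$ to ranks greater than $t$, and put $\rho_t=\|F_t\|$, so that $\rho_{m\ell}=0$.

A component of $F_t$ contains at most one node of rank $t+1$. Indeed, two such nodes lie in different bags of equal depth, and a path between them would pass through a shallower bag, which has been removed.

Put $\kappa=1/(m\ell^2)$, and take the first $t$ with $\rho_{t+1}\le(1-\kappa)\rho_t$. Then
$$\rho_t\ge(1-\kappa)^{m\ell}\rho_0\ge(1-1/\ell)^2\|F\|.$$
Let $u$ be a unit Perron vector of a component of $F_t$ with spectral radius $\rho_t$. Because $\rho_{t+1}<\rho_t$, this component has exactly one node $i$ of rank $t+1$. For $u'=u-u_ie_i$,
$$\rho_t(1-2u_i^2)\le u'^TF_tu'\le\rho_{t+1}\le(1-\kappa)\rho_t.$$
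Thus $u_i^2\ge\kappa/2$, and $(F^{2h})_{ii}\ge(F_t^{2h})_{ii}\ge\rho_t^{2h}\kappa/2$. ∎

### S2. Atypical nodes

Let $\hat d_i^0$ be the degree in $A^0$, and call $i$ atypical if $|\hat d_i^0-d_i|>\eta d_i$. Let $Z$ consist of the atypical nodes and all nodes in patches. Let $U_r$ be the set of nodes within distance $r$ of $Z$. These sets are the same for $A$ and $A^0$.

**Lemma 2.** *With high probability, $|U_R|\le n\beta^{1/2}$, and the graph induced on $U_\ell$ becomes a forest when each patch is contracted to a point and its internal edges are discarded.*

*Proof.* Condition on the presence in $A^0$ of a given set of edges, at most two of which meet $i$. By Chernoff's bound, $i$ is atypical with conditional probability at most $2e^{-\eta^2d/4}\le\beta^2$. Counting paths that start in $Z$ gives
$$E|U_R|\le2n\beta\sum_{r\le R}(C_0d)^r=o(n\beta^{1/2}),$$
which proves the first claim.

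For the second, give each node of $U_\ell\setminus Z$ a parent one step closer to $Z$. This partitions $U_\ell$ into cells, each rooted at a patch or at a single atypical node outside the patches. Call an edge in $U_\ell$ extra if it is neither a parent edge nor inside a patch. If the claim fails, extra edges form a cycle through $t\ge1$ distinct cells, where loops and double edges count as cycles.

In each of these cells, follow parents from the two endpoints of the extra edges until $Z$ is reached. The resulting subgraph of $A^0$ has $v\le2\ell t$ nodes outside $Z$, and $v+t$ distinct edges. Its shape in a cell is determined by the lengths of the two paths and of their common part, so there are at most $(\ell+1)^3$ shapes per cell.

The two paths end either at an ordered pair of nodes in one patch, with at most $n\beta m$ choices, or at one atypical node, with at most $n$ choices. Such an atypical node meets at most two edges of the subgraph.

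Finner's (1992) inequality states that $E\prod_jg_j\le\prod_j(Eg_j^2)^{1/2}$ for nonnegative functions of independent variables, if each variable enters at most two of the functions. Hence, given the edges of the subgraph, $t'$ specified roots are all atypical with probability at most $\beta^{t'}$. The $v$ other nodes can be chosen in at most $n^v$ ways, and the edges are present with probability at most $(C_0d/n)^{v+t}$. The failure probability is therefore at most
$$\sum_{t\ge1}\big\{(\ell+1)^3(C_0d)^{2\ell+1}(m+1)\beta\big\}^t\to0.\qquad∎$$

Put $J=I-I_Z$ and $N_0=J\hat NJ$. The pruned matrix $N_0$ is used only in the analysis. Let $T$ be diagonal, with $T_{ii}=(d_i/\hat d_i)^{1/2}$ off $Z$ and $T_{ii}=0$ on $Z$. Define
$$H=\sqrt d\,D^{-1/2}(A^0-EA^0)D^{-1/2},\qquad H_0=T(H-\sqrt d\,\mathrm{diag}\,N)T.$$
The rows of $A$ and $A^0$ agree off $Z$, so
$$N_0=d^{-1/2}H_0+TNT.\tag{S.1}$$

**Lemma 3.** *With high probability, $\|H_0\|\le2+C\eta$, $\|H_0-JHJ\|\le C\eta$, and $\|TY-Y\|\le C/\sqrt d$.*

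*Proof.* We use Theorem 2.5 and Lemma 4.1 of Benaych-Georges, Bordenave and Knowles (2020), numbered as in the arXiv version. Let $H$ be symmetric, with independent centered upper triangular entries. Its non-backtracking matrix is $\mathcal B_{(i,j),(k,l)}=H_{kl}1_{j=k}1_{i\ne l}$.

(a) Suppose that $\sum_jEH_{ij}^2\le1$, $EH_{ij}^2\le C_0/n$, and $|H_{ij}|\le1/q$, where $2\vee q\le n^{1/13}C_0^{-1/12}$. Then the spectral radius of $\mathcal B$ is at least $1+\eta$ with probability at most $Cn^{3-cq\log(1+\eta)}$.

(b) If $z^2\ne H_{ij}^2$ for all $i,j$, then $z$ is an eigenvalue of $\mathcal B$ if and only if the following matrix is singular:
$$I+\mathrm{diag}\Big(\sum_j\frac{H_{ij}^2}{z^2-H_{ij}^2}\Big)-\Big(\frac{zH_{ij}}{z^2-H_{ij}^2}\Big)_{ij}.$$

Our $H$ has $|H_{ij}|\le d^{-1/2}$, and satisfies the hypotheses of (a) with $q=d^{1/7}$. Because $q\eta\to\infty$, the spectral radius is below $t=1+\eta$ with high probability. The matrix in (b) tends to $I$ as $z\to\pm\infty$, so by continuity it is positive definite at $z=\pm t$.

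Multiply it by $t$, and write $t^2H_{ij}/(t^2-H_{ij}^2)=H_{ij}+H_{ij}^3/(t^2-H_{ij}^2)$. Bounding the matrix of cubic terms by the diagonal matrix of its absolute row sums gives
$$\pm H\preceq tI+\mathrm{diag}\Big(\sum_j\frac{H_{ij}^2}{t-|H_{ij}|}\Big)\preceq tI+\mathrm{diag}\Big(\sum_jH_{ij}^2\Big).$$
Bounds of this form appear in Alt, Ducatez and Knowles (2021). For $i\notin Z$,
$$\sum_jH_{ij}^2\le d_i^{-1}\sum_j(A^0_{ij}+P_{ij}^2)\le1+2\eta.$$
Thus $\|JHJ\|\le2+3\eta$. The first two claims follow, because $\|T-J\|\le\eta$ and $N_{ii}\le C_0/n$.

The sum $\sum_i(\hat d_i^0-E\hat d_i^0)^2$ has mean $O(nd)$. Its variance is $O(nd^2)$, because each term has variance $O(d^2)$, and terms $i\ne j$ have covariance at most $P_{ij}$. Hence $\sum_i(\hat d_i^0-d_i)^2\le Cnd$ with high probability, and
$$\|TY-Y\|^2\le\frac Cn\Big\{|Z|+d^{-2}\sum_i(\hat d_i^0-d_i)^2\Big\}\le\frac Cd.\qquad∎$$

### S3. Deleting the diagonal reproduces the pruned eigenspace

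This section is deterministic on the events of Lemmas 2 and 3, so $a$ and $\epsilon$ may depend on the data. Let $Q$ project onto the $K$ leading eigenvectors of $N_0$.

**Proposition 2.** *Suppose that*
$$(\log d)^{-2}\le\epsilon\le1,\qquad a\ge(2+\epsilon)/\sqrt d,\qquad\lambda_K(N_0)\ge(1+2\epsilon)a.\tag{S.2}$$
*Then $\|\hat\Pi-Q\|\le\gamma+C\max_iQ_{ii}$.*

Assume (S.2) for the rest of this section. Then $(1+2\epsilon)a\le1$ and $d^{-1/2}\|H_0\|\le(1-\epsilon/4)a$. By (S.1),
$$\lambda_{K+1}(N_0)\le(1-\epsilon/4)a,\qquad x^TN_0x\le a\|x\|^2+\|Y^TTx\|^2\quad\text{for all }x.\tag{S.3}$$
We first show that at most $K$ directions escape the penalty.

**Lemma 4.** $\lambda_{K+1}(\hat M)\le1-\gamma$.

*Proof.* Put
$$h=\lceil\ell\log(8m\ell^2)\rceil,\quad\delta=a^{2h+1}/4,\quad a_1=(1+\epsilon/4)a,\quad S=\{i:\Delta_{ii}\le\delta\}.$$
Note that $\log(1/\delta)\le Cd^{1/8}\log^3d$.

*Step 1: closed walks at nodes of $S$.* Let $\mu_i$ be the spectral measure of $\hat N$ at $e_i$, so that $\Delta_{ii}=\int f\,d\mu_i$. Because $f(a_1)=1/4$, each $i\in S$ has $\mu_i([a_1,1])\le4\delta\le a_1^{2h+1}$. Thus $\int x_+^{2h+1}d\mu_i\le2a_1^{2h+1}$.

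The odd moments of $\mu_i$ are nonnegative, because $\hat N$ has nonnegative entries. Hence $\int|x|^{2h+1}d\mu_i\le4a_1^{2h+1}$, and Jensen's inequality gives $(\hat N^{2h})_{ii}\le4a_1^{2h}$.

Let $F$ be the restriction of $\hat N$ to $S\cap U_\ell$. Then $(F^{2h})_{ii}\le(\hat N^{2h})_{ii}$, so Lemmas 1 and 2 give
$$\|F\|\le b:=(1-1/\ell)^{-2}e^{1/(2\ell)}a_1.$$
Because $\ell\ge50/\epsilon$, we have $(1+1/\ell)b\le e^{4/\ell}a_1\le(1+0.4\epsilon)a$.

*Step 2: vectors supported on $S$.* Let $x$ be supported on $S$, with $\|x\|\le1$ and $Y^TTx=0$. For $0\le r<\ell$, put $x_r=I_{U_r}x$ and $x_r'=x-x_r$. The vector $x_r'$ vanishes on $Z$, and
$$\|Y^TTx_r'\|^2=\|Y^TTx_r\|^2\le C|U_R|/n\le C\beta^{1/2}.$$
By Step 1 and (S.3),
$$x^T\hat Nx\le b\|x_r\|^2+a\|x_r'\|^2+C\beta^{1/2}+2x_r^T\hat Nx_r'.$$
The last term involves only edges of $F$ between distances $r$ and $r+1$ from $Z$. These edge sets are disjoint for different $r$, so the last terms sum to at most $|x|^TF|x|\le b$. Averaging over $r$ gives
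$$x^T\hat Nx\le(1+1/\ell)b+C\beta^{1/2}\le(1+\epsilon/2)a.\tag{S.4}$$

*Step 3: conclusion.* Suppose that $\lambda_{K+1}(\hat M)>1-\gamma$. The span of the $K+1$ leading eigenvectors contains a unit vector $v$ with $Y^TTI_Sv=0$. Both terms in (2.2) are then less than $\gamma$.

The second term gives $\|v-I_Sv\|^2\le\gamma/\delta$. Applying (S.4) to $I_Sv$,
$$v^T\hat Nv\le(1+\epsilon/2)a+2\sqrt{\gamma/\delta}.$$
On $[-1,1]$, we have $x\ge(1+\epsilon)a-2\{1-f(x)\}$. The first term therefore gives
$$v^T\hat Nv\ge(1+\epsilon)a-2\gamma.$$
These bounds contradict each other, because $\gamma+\sqrt{\gamma/\delta}=o(\epsilon a)$. ∎

Next, we show that the range of $Q$ pays much less than $\gamma$.

**Lemma 5.** *If $Z\neq\emptyset$, then $u^T(I-\hat M)u\le C\sqrt d\,\xi$ for every unit vector $u$ in the range of $Q$.*

*Proof. Step 1: polynomial approximation.* Put $\omega=\epsilon a/8$ and $r=\lfloor(R-1)/4\rfloor$. With $\mathcal T_r$ the Chebyshev polynomial, define
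$$\varphi(y)=\mathcal T_r\Big(1+\frac{\omega^2-y^2}2\Big)^2,\qquad\psi(y)=\int_{-2}^y\varphi\Big/\int_{-2}^2\varphi.$$
We have $\varphi\le1$ for $\omega\le|y|\le2$, and $\varphi\ge e^{cr\omega}/4$ for $|y|\le\omega/2$. Also, $r\omega\ge cd^{1/6}/\log^2d$. Thus $\psi$ has degree at most $R$, maps $[-2,2]$ into $[0,1]$, and is within $\xi$ of $1_{y>0}$ for $\omega\le|y|\le2$.

Set $p_+(x)=\psi(x-a+\omega)$ and $p_-(x)=\psi(x-(1+\epsilon)a-\omega)$. By (S.2) and (S.3),
$$p_--\xi\le f\le p_++\xi\ \text{ on }[-1,1],\qquad\|p_\pm(N_0)-Q\|\le\xi.\tag{S.5}$$

*Step 2: the range of $Q$ has little mass on small sets.* For a unit vector $u$ in this range, (S.2) and (S.3) give $\|Y^TTu\|^2\ge2\epsilon a\ge1/d$. Hence $Q\preceq d\,QTYY^TTQ$.

The row sums of $N_0$ are bounded by a constant, because degrees off $Z$ lie in $[d/2,2C_0d]$. The polynomial $p_+$ is bounded by one on $[-1,1]$, so its Chebyshev expansion shows that its coefficients have absolute sum at most $C^R$. The entries of $p_+(N_0)TY$ are therefore at most $C^R/\sqrt n$ in absolute value. For any set $V$ with $|V|\le n\beta^{1/2}$,
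$$\|I_VQ\|\le\sqrt d\,\|I_VQTY\|\le\sqrt d\,(C^R\beta^{1/4}+2\xi)\le3\sqrt d\,\xi.\tag{S.6}$$
This applies to $V=U_R$. It also applies to every singleton, because $1\le|Z|\le n\beta^{1/2}$.

*Step 3: locality.* If $x$ vanishes on $U_R$, no walk of length at most $R$ from its support meets $Z$. Thus $p_\pm(\hat N)x=p_\pm(N_0)x$. Taking $x=u-I_{U_R}u$, and using (S.5) and (S.6),
$$u^Tf(\hat N)u\ge x^Tp_-(N_0)x-C\sqrt d\,\xi\ge1-C\sqrt d\,\xi.$$
Taking $x=e_i$ with $i\notin U_R$ gives $\Delta_{ii}\le Q_{ii}+2\xi\le3\xi$. On $U_R$, we use $\Delta_{ii}\le1$ and (S.6). Together, these give $u^T\Delta u\le4\xi$, and (2.2) completes the proof. ∎

*Proof of Proposition 2.* If $Z=\emptyset$, then $\hat N=N_0$ and $\hat M=Q-\mathrm{diag}\,Q$. The Davis–Kahan theorem gives $\|\hat\Pi-Q\|\le C\max_iQ_{ii}$.

Otherwise, (2.2) and Lemma 4 give $I-\hat M\succeq\gamma(I-\hat\Pi)$. The two projections have equal rank, so Lemma 5 gives
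$$\|\hat\Pi-Q\|^2=\|(I-\hat\Pi)Q\|^2\le C\sqrt d\,\xi/\gamma\le\gamma^2.\qquad∎$$

### S4. Proof of Theorem 1

By Lemma 3, the $K$ nonzero eigenvalues of $TNT$ are at least $(1-o(1))\lambda_K$. The projection onto its range is within $C/\sqrt d$ of $\Pi$. By (S.1) and Weyl's inequality,
$$\lambda_K(N_0)\ge(1-o(1))\lambda_K-a\ge3a,$$
so (S.2) holds. The Davis–Kahan theorem gives $\|Q-\Pi\|\le C/(\lambda_K\sqrt d)$. Because $Q_{ii}\le C_0/n+\|Q-\Pi\|$, Proposition 2 proves the first bound.

The second follows by the argument of Lei and Rinaldo (2015). Choose an orthogonal matrix $O$ with $\|\hat X-YO\|_F^2\le2K\|\hat\Pi-\Pi\|^2$. The matrix $YO$ has $K$ distinct rows, at mutual distances at least $\sqrt{2/n}$. The $k$-means fit $\bar X$ satisfies $\|\bar X-YO\|_F\le2\|\hat X-YO\|_F$.

Hence, at most $16Kn\|\hat\Pi-\Pi\|^2$ rows of $\bar X$ are at distance $1/\sqrt{2n}$ or more from the corresponding rows of $YO$. If this number is less than $n/C_0$, all other nodes are classified correctly. Otherwise, the bound is trivial for large $C$. ∎

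### S5. Proofs of Theorem 2 and Corollary 1

Here $d_i=d$ for all $i$, and limits are in probability. Let $\sigma$ be the semicircle law on $[-2,2]$. The next lemma uses the standard moment method; compare Bayati, Lelarge and Montanari (2015) for part (c).

**Lemma 6.** *Let $p$ be a fixed polynomial, and let $y$ be a column of $Y$.*

*(a) $Y^Tp(H)Y\to(\int p\,d\sigma)I$.*

*(b) $\|p(H)y\|_\infty\to0$ and $\|p(H_0)Ty-p(H)y\|\to0$.*

*(c) If $y$ has entries $\pm n^{-1/2}$, the empirical law of $ny(i)\{p(H)y\}(i)$, $i\le n$, tends to the normal law with mean $\int p\,d\sigma$ and second moment $\int p^2d\sigma$.*

*Proof.* We have $E|H_{ij}|^t\le C_0n^{-1}d^{1-t/2}$ for $t\ge2$, and $\sum_jEH_{ij}^2\to1$ uniformly in $i$. Expand products of entries of powers of $H$ into walks, and group the terms by the pattern of coincidences among their nodes. A pattern has zero expectation unless each edge is used at least twice.

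A connected pattern with $v$ nodes and $e\ge v-1$ distinct edges contributes $O(n^{v-1-e})$ when one node label is fixed and the others are summed. This contribution tends to one if the pattern is a tree with every edge used exactly twice. Otherwise, its absolute sum tends to zero.

(a) A single walk that uses every edge of a tree twice is closed, and there are $\int x^rd\sigma$ such patterns of length $r$. Because the entries of $Y$ are $O(n^{-1/2})$, this gives the limit of the mean. Only pairs of walks that share an edge contribute to the variance. Their union is connected, so the variance is $O(1/n)$.

(b) Considering four walks from $i$ gives $E\{H^ry\}(i)^4=O(n^{-2})$. Hence $\|H^ry\|_\infty\to0$ and, by the Cauchy–Schwarz inequality, $\|I_ZH^ry\|\to0$.

Let $|H|$ be the entrywise absolute value, and put $\phi_i=(|H|^r\mathbf 1)_i(|H|^{r+2}\mathbf 1)_i$. Because $E|H_{ij}|^t\le C\sqrt d/n$ for all $t\ge1$, the same expansion gives $E\phi_i^2=O(d^{2r+2})$. Thus
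$$\|HI_ZH^ry\|^2\le\frac{C_0}n\sum_{i\in Z}\phi_i=O_P(\beta^{1/4}d^{r+1})\to0.$$
It follows that
$$JHJH^ry-H^{r+1}y=-I_ZH^{r+1}y-JHI_ZH^ry\to0.$$
Lemma 3 and induction on $r$ now give $\|H_0^rTy-H^ry\|\to0$.

(c) Conjugating $H$ by the signs of $y$ preserves the moment conditions, so assume $y=\mathbf 1/\sqrt n$. Each empirical moment is a sum over tuples of walks from a common node. As in (a), it converges to a constant determined by counting doubled trees.

The same count applies to a matrix $G$ from the Gaussian orthogonal ensemble with off-diagonal variance $1/n$. By orthogonal invariance, $p(G)y$ is $\{y^Tp(G)y\}y$ plus a uniformly oriented vector orthogonal to $y$. The coefficient of $y$ tends to $\int p\,d\sigma$, and $\|p(G)y\|^2\to\int p^2d\sigma$. The limiting moments are therefore those of the stated normal law. ∎

*Proof of Theorem 2.* Put $\tilde Y=TY$ and $\Lambda=\mathrm{diag}(\theta_k)$. By (S.1),
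$$X:=\sqrt d\,N_0=H_0+\tilde Y\Lambda\tilde Y^T.$$
Fix $s\in(1,\liminf\theta_K)$, and consider the ellipse $z=w+1/w$, $|w|=s$, which surrounds $[-2,2]$. Because $\|H_0\|\le2+o(1)$, Lemma 6 and polynomial approximation give
$$\Gamma(z):=\tilde Y^T(z-H_0)^{-1}\tilde Y\to\Big(\int\frac{d\sigma(x)}{z-x}\Big)I=w^{-1}I,$$
uniformly on the ellipse.

At $z_0=s+1/s$, with high probability, $z_0-H_0\succ0$ and $\Gamma(z_0)^{1/2}\Lambda\Gamma(z_0)^{1/2}\succ I$. Thus $(z_0-H_0)^{-1/2}\tilde Y\Lambda\tilde Y^T(z_0-H_0)^{-1/2}$ has $K$ eigenvalues above one. By Sylvester's law of inertia, $X$ has $K$ eigenvalues above $z_0$. Its other eigenvalues lie in $[-\|H_0\|,\|H_0\|]$, inside the ellipse.

The patches change the average degree by at most $m\beta$, so $|\tilde d-d|\le1$ with high probability. The choice (2.3) therefore satisfies the first two conditions in (S.2). It also satisfies the third, because $(1+2\epsilon)a\sqrt d\to2<z_0$.

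From $(z-X)(z-H_0)^{-1}\tilde Y=\tilde Y(I-\Lambda\Gamma)$, we obtain
$$(z-X)^{-1}\tilde Y=(z-H_0)^{-1}\tilde Y\,\Gamma^{-1}(\Gamma^{-1}-\Lambda)^{-1}=(z-H_0)^{-1}\tilde Y\,w(w-\Lambda)^{-1}+o_P(1).$$
The error is uniform even if some $\theta_k$ diverge, because $\|(w-\Lambda)^{-1}\|\le1/(\theta_K-s)$. Integrating the left side around the ellipse gives $2\pi\mathrm i\,(I-Q)\tilde Y$. For $x$ inside the ellipse, the residues at $w=\theta$ and at infinity give
$$\frac1{2\pi\mathrm i}\oint_{|w|=s}\frac w{w-\theta}\,\frac{(1-w^{-2})\,dw}{w+w^{-1}-x}=1-g_\theta(x),\qquad g_\theta(x)=\frac{\theta^2-1}{\theta^2+1-\theta x}.$$
Consequently, in Euclidean norm,
$$Qy_k=g_{\theta_k}(H_0)Ty_k+o_P(1).\tag{S.7}$$
The Stieltjes transform of $\sigma$ and its derivative give $\int g_\theta\,d\sigma=\int g_\theta^2\,d\sigma=1-\theta^{-2}$.

The functions $g_\theta$, $\theta\ge s$, are uniformly bounded and equicontinuous on a fixed neighborhood of $[-2,2]$. Hence (S.7), Lemma 6, and polynomial approximation yield
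$$Y^TQY=\mathrm{diag}(1-\theta_k^{-2})+o_P(1),\qquad\|Qy_k\|_\infty\to0.$$
In particular, $Y^TQY$ has a bounded inverse with high probability. Then $Q=QY(Y^TQY)^{-1}Y^TQ$, so $\max_iQ_{ii}\to0$. Proposition 2 gives $\|\hat\Pi-Q\|\to0$, which proves the theorem. ∎

*Proof of Corollary 1.* Here $y_1=\mathbf 1/\sqrt n$, and $\sqrt n\,y_2$ is the vector of community signs. By Theorem 2, $\hat\Pi y_1$ and $\hat\Pi y_2$ are asymptotically orthogonal, with squared norms tending to $1$ and $\nu=1-\theta^{-2}$. The vector used for classification is orthogonal to $\hat\Pi y_1$, so it equals $\pm\nu^{-1/2}Qy_2+o_P(1)$.

Approximate $g_\theta$ by polynomials in (S.7), and apply Lemma 6(b) and (c). A Euclidean error of size $\delta$ changes the empirical law in (c) by at most $\delta$ in the quadratic Wasserstein distance. Thus the empirical law of $ny_2(i)(Qy_2)(i)$ tends to the normal law with mean $\nu$ and variance $\nu-\nu^2$. This law has no atom at zero, and its mass on the negative half-line is
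$$\Phi\big(-\sqrt{\nu/(1-\nu)}\big)=\Phi\big(-\sqrt{\theta^2-1}\big).\qquad∎$$

### S6. Proof of Proposition 1

Condition 2 holds because $\lceil d\rceil\le m$ and $2\lceil d\rceil\le n\beta$. All bounds below are uniform in $\tau$.

With high probability, no edge joins the two cliques $V_1,V_2$, and each has total degree at most $3d^2$. Rayleigh quotients on the span of $\hat D_\tau^{1/2}\mathbf 1_{V_1}$ and $\hat D_\tau^{1/2}\mathbf 1_{V_2}$ then give
$$\lambda_2(\hat N_\tau)\ge cd/(d+\tau).$$

Put $x=\hat D_\tau^{1/2}y_2/\sqrt{d+\tau}$. Then $\|x-y_2\|^2\le(nd^2)^{-1}\sum_i(\hat d_i-d)^2\to0$. Because $\mathbf 1^Ty_2=0$,
$$\|\hat N_\tau x\|^2=\frac1{d+\tau}\sum_{i:\hat d_i>0}\frac{(Ay_2)(i)^2}{\hat d_i+\tau}.$$
Off $Z$, the denominator $\hat d_i+\tau$ is at least $(d+\tau)/2$, and $Ay_2$ agrees with $A^0y_2$. Moreover, $E\|A^0y_2\|^2=O(d)$, because $\theta_2$ is bounded.

On $Z$, each summand is at most $\hat d_i^2/\{n(\hat d_i+\tau)\}\le(\hat d_i+d)^2/\{n(d+\tau)\}$. By the Cauchy–Schwarz inequality and Lemma 2,
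$$\sum_{i\in Z}(\hat d_i+d)^2=O_P(n\beta^{1/4}d^2)=o_P(n).$$
Hence $\|\hat N_\tau x\|=O_P(\sqrt d)/(d+\tau)$, and
$$\|\hat\Pi_\tau y_2\|\le\|x-y_2\|+\|\hat N_\tau x\|/\lambda_2(\hat N_\tau)\to0.\qquad∎$$
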